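\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\St}[1]{\par\medskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent}
\newcommand{\Pf}{\St{Proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\begin{document}

\title{Eigenvalue degeneracy in random matrices \\ on regular graphs of at least polylogarithmic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study real symmetric $n\times n$ matrices with independent, identically distributed entries on the edges of an arbitrary $d$-regular graph. The entries may be discrete and need not have any moments. We assume that no non-zero value has probability above $1-1/\log n$, and that a row has on average at least $(\log n)^C$ non-zero off-diagonal entries, where $C$ is an absolute constant. If the diagonal is zero, we prove that all non-zero eigenvalues are simple with high probability. The origin is a genuine exception. If the least adjacency eigenvalue of the graph is at least $-(1-1/\log n)d$, then the whole spectrum is simple with high probability, for any fixed diagonal. This covers Bernoulli band matrices in every dimension with at least polylogarithmically many entries per row.
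\end{abstract}

\medskip
Keywords: \par
eigenvalue degeneracy; random matrices; band matrices; regular graphs; Littlewood--Offord theory.

\section{Introduction}

Real symmetric matrices with a multiple eigenvalue form a set of codimension two \cite{NW}. When some entries are required to vanish, degeneracy can be forced by the pattern of the remaining entries. For distributions without atoms, Shimura determined when this happens.

\St{Proposition 1.1 {\rm (\cite{Sh}, Theorems 2.5 and 3.11)}}
Fill any symmetric pattern with random variables which have no atoms and are independent up to symmetry. The spectrum is almost surely simple if the bipartite graph of the pattern has a perfect matching, possibly after one row and the corresponding column are deleted. Otherwise zero is a multiple eigenvalue.

\medskip
The paper \cite{Sh} ends by asking what happens when the distribution has atoms away from the origin. The discriminant can then vanish with positive probability without vanishing identically, so a different method is needed.

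Results for such distributions are known when all off-diagonal positions play the same role. Tao and Vu \cite{TV} proved that dense symmetric random matrices have simple spectrum with high probability, answering a question of Babai. Luh and Vu \cite{LV} allowed the entries to be non-zero with probability $p\ge n^{-1+\delta}$. Lopatto and Luh \cite{LL} reached $p\ge C(\log n)^{7+\delta}/n$, with bounds on the gaps. Luh, O'Rourke and Shearer \cite{LOS} recently proved simplicity of the singular values in the dense symmetric case. Much less is known for a prescribed sparse pattern. Even invertibility is difficult for discrete band matrices; Han \cite{Han} proved it for certain integer entries and bandwidth $n^\alpha$ with $\alpha>2/3$.

This paper treats all regular patterns of at least polylogarithmic degree. Let $G$ be a simple $d$-regular graph on $[n]=\{1,\dots,n\}$. Let $\xi$ be a real random variable, whose law may depend on $n$, and put $p=\P(\xi\ne0)$. Consider the symmetric matrix
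\begin{equation}\label{model}
A_{ij}=\begin{cases}\xi_{ij},& ij \text{ is an edge of }G,\\ a_i,& i=j,\\ 0,&\text{otherwise},\end{cases}
\end{equation}
where the $\xi_{ij}=\xi_{ji}$ are independent copies of $\xi$ and the $a_i$ are fixed real numbers. With a large absolute constant $C$, we assume
\begin{equation}\label{hyp}
pd\ge(\log n)^C,\qquad \P(\xi=x)\le 1-\frac1{\log n}\quad\text{for all }x\ne0 .
\end{equation}
The second condition holds for every fixed non-constant law when $n$ is large, and for every law with $p\le1/2$.

Our main result is Theorem 6.4. For large $n$, with probability at least $1-\exp(-(pd)^{1/C})$, {\it every multiple eigenvalue of $A$ is one of the numbers $a_i$}. If the least adjacency eigenvalue of $G$ is at least $-(1-1/\log n)d$, then with the same probability {\it there is no multiple eigenvalue at all}.

In particular, when the diagonal is zero, atoms produce no degeneracy away from the origin. This applies to random signings and random subgraphs of $G$ that satisfy (\ref{hyp}). The first assertion requires no connectivity, expansion or symmetry of $G$. The second applies to band matrices (Example 6.5). The exception at the origin cannot be removed, even for connected graphs of degree about $\sqrt{n/\log n}$ (Example 6.6). For the complete graph, \cite{LL} has a much smaller power of the logarithm than ours.

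The paper is arranged as follows. In \S2 we bound the probability that a random linear system has a solution on a given algebraic variety. No norms enter this bound. We can therefore study one part of $A$ while treating the Schur complement of the rest as an arbitrary rational function of the eigenvalue.

In \S3 we describe the supports of null vectors, and in \S4 we exclude arithmetic structure in their coordinates. These results are combined in \S5. There we show that adjoining a balanced bipartite expander with random weights to any symmetric matrix is unlikely to create degeneracy.

A regular graph need not be a union of such expanders. In \S6 we set aside a small family of them, and use a few of their edges to remove the multiplicities of the remaining matrix. We then adjoin what is left of the expanders one at a time.

\section{Row exposure on algebraic varieties}

Throughout, $\ell\ge\log n$ is a sufficiently large integer, and
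\begin{equation}
\gamma=\ell^{-3},\qquad \theta=\ell^{-16},\qquad \eps=\ell^{-20}.
\end{equation}
The constants $c>0$ and the constants in $O(\cdot)$ are absolute. An event is {\it negligible} if its probability is $O(\exp(-c\ell^2))$. A union of $n^{O(1)}$ negligible events is negligible. Degrees $D$ will satisfy $D\ge\ell^{C_0}$. The absolute constant $C_0$ is chosen last, so that the finitely many inequalities of the form $\ell^{O(1)}\le D^{c}$ used below hold.

For a graph on $S$, we write $\Gamma(i)$ for the neighbourhood of $i$, and set
\[
\Gamma(U)=\bigcup_{i\in U}\Gamma(i),\qquad g_U(i)=|\Gamma(i)\cap U|,\qquad e(U,U')=\sum_{i\in U'}g_U(i).
\]
Submatrices are denoted by $M[U,U']$, and $M[U]=M[U,U]$. Vectors indexed by a subset are extended by zero. The support of a subspace $K$ is the support of its generic vector. The rank of $K$ on $U$ is the dimension of the space of restrictions of its vectors to $U$.

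\St{Definition 2.1}
A graph $H$ on a set $S$, with $|S|\le n$, is {\it almost regular of degree $D$} if $D\ge\ell^{C_0}$ and all degrees lie in $[(1-\eps)D,(1+\eps)D]$. We associate with it a symmetric random matrix $B$. On the edges, $B_{ij}=b_{ij}\omega_{ij}$, where the $b_{ij}$ are fixed non-zero real numbers and the $\omega_{ij}$ are independent and uniform on $\{0,1\}$. All other entries are zero.

A {\it background} is either a constant real symmetric matrix $\Sigma(\lambda)\equiv\Sigma$, or a Schur complement
\begin{equation}\label{schur}
\Sigma(\lambda)=C_{11}-\lambda-C_{12}(C_{22}-\lambda)^{-1}C_{21},\qquad\lambda\notin\operatorname{spec}C_{22}.
\end{equation}
Here $(C_{ab})$ is a fixed real symmetric matrix of order at most $n$, the block $C_{11}$ is indexed by $S$, and $C_{22}$ may be empty. We put $M(\lambda)=\Sigma(\lambda)+B$.

\medskip
All estimates are uniform in the $b_{ij}$ and the background. Vectors and $\lambda$ are real, except when we work with varieties or say otherwise. For a fixed real or complex vector $v$ and $\Gamma'\subset\Gamma(i)$, let
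\[
\rho(v;i,\Gamma')=\sup_z\P\Big(\sum_{j\in\Gamma'}B_{ij}v_j=z\Big).
\]
Shrinking $\Gamma'$ cannot decrease $\rho$. We use two classical bounds.

{\it Erd\H os's bound} \cite{Er}. If a real vector $v$ has $g\ge1$ non-zero coordinates in $\Gamma'$, then $\rho\le\min(1/2,g^{-1/2})$.

{\it Odlyzko's bound} \cite{Od}. If a fixed subspace has rank at least $r$ on $\Gamma(i)$, then the $i$-th row of $B$ plus a fixed vector annihilates it with probability at most $2^{-r}$.

Varieties are complex, affine and possibly reducible. The degree is the sum of the degrees of the irreducible components. B\'ezout's inequality \cite{He} states that $\deg(\mathcal V\cap\mathcal V')\le\deg\mathcal V\deg\mathcal V'$. The closure of a relatively open subset of $\mathcal V$ is a union of components of $\mathcal V$, so its degree is at most $\deg\mathcal V$.

The next lemma extends the familiar exposure of rows one at a time (see \cite{KKS}) from subspaces to varieties.

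\St{Lemma 2.2}
Let $R\subset S$, and let $\Gamma_i\subset\Gamma(i)$ and $\tau_i\ge0$ be given for $i\in R$. Suppose that $S$ is ordered so that all of $\Gamma_i$ comes after $i$. Let $\mathcal V$ be a fixed variety of dimension at most $k$ and degree at most $\Delta$, and let $v_j,y_i$ be affine functions on its ambient space. For every integer $0\le m\le|R|-k$, the probability that some point of $\mathcal V$ satisfies
\[
(Bv)_i=y_i,\qquad\rho(v;i,\Gamma_i)\le\tau_i\qquad(i\in R)
\]
is at most
\begin{equation}
\Delta\sum_{E\subset R,\ |E|=m}\ \prod_{i\in E}\tau_i .
\end{equation}
This also holds conditionally on any edge variables other than those of the edges $ij$ with $i\in R$ and $j\in\Gamma_i$.

\Pf
We prove the conditional statement by induction on $|R|$. The case $m=0$ is trivial. Let $i$ be the first element of $R$. We may assume that $\mathcal V$ is irreducible and contains a point with $\rho(v;i,\Gamma_i)\le\tau_i$.

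Reveal row $i$. This reveals no edge $i'j$ with $i'\in R\setminus\{i\}$ and $j\in\Gamma_{i'}$. The equation $(Bv)_i=y_i$ holds on all of $\mathcal V$ with probability at most $\tau_i$, since it must hold at the point just mentioned. In that case we continue with $(k,m-1)$. Otherwise it cuts out the empty set or a variety of dimension at most $k-1$ and degree at most $\Delta$, and we continue with $(k-1,m)$. The two cases give the terms with $i\in E$ and $i\notin E$. \qed

\St{Lemma 2.3}
The closure of $\mathcal G=\{(v,y,\lambda):y=-\Sigma(\lambda)v\}\subset\C^{2|S|+1}$ has degree at most $n+1$.

\Pf
For a constant background, $\mathcal G$ is linear. In the case (\ref{schur}) it is irreducible of dimension $|S|+1$, and we count its points on $|S|+1$ generic affine hyperplanes. Introduce $z$ by $(C_{22}-\lambda)z+C_{21}v=0$, so that $y=-(C_{11}-\lambda)v-C_{12}z$. Together with the hyperplanes, this gives a square homogeneous linear system for $(v,z,1)$. Its order is at most $n+1$, and its coefficients are affine in $\lambda$.

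The determinant is not identically zero in $\lambda$, as the special hyperplanes $v=0$, $\lambda=\lambda_0$ show. So there are at most $n+1$ values of $\lambda$. For each value the solutions form a finite affine space, and hence there is at most one. \qed

\medskip
Suppose that $v$, together with some auxiliary variables, is confined to a variety of dimension $k$ and degree $\Delta$. By Lemma 2.3 and B\'ezout's inequality, Lemma 2.2 applies to the equations $(M(\lambda)v)_i=0$ with dimension $k+1$ and degree $(n+1)\Delta$. The resulting bound covers all $\lambda$ at once.

\section{Supports of null vectors}

\subsection{Almost regular graphs}

Let $H$ be almost regular of degree $D$, and put $N(U)=\{i:g_U(i)\ge D^{1/4}\}$. For continuous entries, Hall's theorem restricts the support of a null vector. The following proposition is an approximate substitute.

\St{Proposition 3.1}
Fix a subspace $P\subset\R^S$ of dimension $k$. Outside a negligible event, the following holds for every $\lambda$ and every $w\ne0$. Let $U$ be the support of $w$, let $u=|U|$, and suppose that $M(\lambda)w$ agrees on $\Gamma(U)$ with a vector of $P$. Then:

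(1) $|\Gamma(U)|\le\ell^2\max(u,k)$.

(2) If $u\ge k$, then $|N(U)|\le(1+6\eps)u+2k$.

(3) If $M(\lambda)w=0$, then $\rank M(\lambda)[U\setminus N(U),U]<8\eps u$.

\Pf
For a fixed $U$, the unknowns are $w$, $\lambda$ and the vector of $P$. They give a variety of dimension at most $u+k+1$ and degree at most $n+1$.

(1) Put $k'=\max(u,k)$ and suppose $|\Gamma(U)|>\ell^2k'$. Apply Lemma 2.2 with $R=\Gamma(U)\setminus U$, $\Gamma_i=\Gamma(i)\cap U$, $\tau_i=1/2$ and $m=|R|-3k'$. The probability is at most $(n+1)n^{3k'}2^{-\ell^2k'/3}$. There are at most $n^u$ sets of size $u$, so the total is negligible.

From now on we consider only sets with $|\Gamma(U)|\le\ell^2u$. Writing $N'(U)=\{i:g_U(i)\ge D^{1/2}\}$, we have
\begin{equation}\label{small}
u\ge\frac{D}{2\ell^2},\qquad e(U,S\setminus N'(U))\le\ell^2D^{1/2}u,\qquad|N'(U)|\ge(1-3\eps)u .
\end{equation}

We count these sets by a container argument in the manner of Sapozhenko \cite{Sa}. The claim is that, for given $u$ and $x\ge\eps u$,
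\begin{equation}\label{count}
\text{at most $\ell^{O(x)}$ of them satisfy }|N(U)|\le u+x .
\end{equation}
Let $T$ be a random subset of $U$ of density $D^{-1/2}$. The expectations of
\[
|T|,\qquad|\Gamma(T)\setminus N(U)|,\qquad e(U,S\setminus\Gamma(T))
\]
are at most $uD^{-1/2}$, $\ell^2uD^{-1/4}$ and $\ell^2uD^{1/2}$, respectively. Fix $T$ for which each quantity is at most four times its bound. Let $U^*$ be the set of vertices with at most $\eps D$ neighbours outside $\Gamma(T)$. Then $|T|$ and $|U\setminus U^*|$ are at most $uD^{-1/3}$. Counting edges gives $|U^*|\le(1+4\eps)|\Gamma(T)|\le u+O(x)$, so $|U^*\setminus U|=O(x)$. There are at most $\exp(\eps u)$ choices for $T$ and $U\setminus U^*$, and then $\ell^{O(x)}$ choices for $U^*\setminus U$. This proves (\ref{count}).

For each $U$, fix an order of $S$ in which all but $\eps u$ vertices $i\in N(U)$ have at least $\eps^2g_U(i)$ later neighbours in $U$. Call these vertices good. Such an order exists, since in a random order each $i\in N(U)$ fails with probability at most $2\eps^2$.

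(2) Suppose $x=|N(U)|-u>6\eps u+2k$. Let $R$ be the set of good vertices, and let $\Gamma_i$ consist of the later neighbours of $i$ in $U$. Erd\H os's bound allows $\tau_i=D^{-1/9}$, and we can take $m=\lceil x/2\rceil$. Lemma 2.2 gives probability at most
\[
(n+1)\left(3\ell^2uD^{-1/9}/m\right)^m\le D^{-x/20}.
\]
By (\ref{count}) and (\ref{small}), the sum over $U$ is negligible.

(3) By (1) and (2) for $P=0$, and by (\ref{count}), only $\ell^{O(\eps u)}$ sets $U$ of size $u$ remain. Put $Z=U\setminus N(U)$, and condition on the edges with one end in $Z$ and the other in $U$. The equations in the rows $Z$, together with the open condition $\rank M(\lambda)[Z,U]\ge8\eps u$, confine the unknowns to a variety of dimension at most $(1-8\eps)u+1$ and degree at most $n+1$.

Since $e(Z,U)\le D^{1/4}u$, at most $\eps u$ vertices of $U$ have more than $D^{1/3}$ neighbours in $Z$. Let $R$ consist of the good vertices of $N'(U)$ other than these. Then $|R|\ge(1-5\eps)u$. Each $i\in R$ has at least $\eps^2D^{1/2}-D^{1/3}$ unconditioned edges to later vertices of $U$. Lemma 2.2, with $\tau_i=D^{-1/9}$ and $m=\lceil\eps u\rceil$, gives probability at most $D^{-\eps u/10}$. The sum over $U$ is again negligible. \qed

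\subsection{Balanced bipartite expanders}

\St{Definition 3.2}
A {\it block} is an almost regular bipartite graph of degree $D$, with sides $X,Y$ of the same size $q$, whose biadjacency matrix has second singular value at most $(1-\gamma)D$. A vector is {\it thin} on a side if it has at most $\theta q$ non-zero coordinates there. It is {\it full} on a side if it has at most $\theta q$ zero coordinates there.

\St{Lemma 3.3}
In a block, let $U\subset X$ and $u=|U|$. Then
\begin{equation}\label{mix}
\sum_{j\in Y}g_U(j)g_{X\setminus U}(j)\ge\gamma D^2u(1-u/q).
\end{equation}
If $N\subset Y$ and $e(U,Y\setminus N)\le\delta D$, then
\begin{equation}\label{expand}
|N|\ge u+\gamma u(1-u/q)-O(\eps u+\delta).
\end{equation}
The same holds with the sides interchanged.

\Pf
Let $\mathsf H$ be the biadjacency matrix. The Laplacian $\operatorname{diag}(\mathsf H\mathsf H^T{\bf 1})-\mathsf H\mathsf H^T$ annihilates ${\bf 1}$. Its second smallest eigenvalue is at least $((1-\eps)^2-(1-\gamma)^2)D^2\ge\gamma D^2$. Evaluating its quadratic form at ${\bf 1}_U$ gives (\ref{mix}). Consequently
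\[
\sum_jg_U(j)^2\le D^2u\left((1+\eps)^2-\gamma(1-u/q)\right).
\]
Since $\sum_{j\in N}g_U(j)\ge((1-\eps)u-\delta)D$, the Cauchy--Schwarz inequality gives (\ref{expand}). \qed

\St{Corollary 3.4}
Let $H$ be a block. Each of the following holds outside a negligible event.

(1) For a fixed $P$ and every $w$ as in Proposition 3.1, the numbers $u_X=|U\cap X|$ and $u_Y=|U\cap Y|$ satisfy
\begin{equation}\label{dich}
\gamma u_X(1-u_X/q)+\gamma u_Y(1-u_Y/q)=O(\eps u+k).
\end{equation}

(2) Fix $I\subset S$ with $|I|\le2\ell^2$. If $w\ne0$ and $M(\lambda)w$ vanishes outside $I$, then $w$ is thin or full on each side, and full on at least one.

(3) If $w\ne0$, $M(\lambda)w=0$ and $w$ is thin on $X$, then $\rank\Sigma(\lambda)[Y]=O(\theta q)$.

\Pf
(1) This is trivial if $u<k$. Otherwise apply (\ref{expand}) to both sides of $U$, with the corresponding parts of $N(U)$. By (\ref{small}) we can take $\delta=\eps u$. Now compare with Proposition 3.1(2).

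(2) Take $P=\R^I$. Proposition 3.1(1) gives $u\ge D/(2\ell^2)$, so $k\le\eps u$. Since $\eps/\gamma=\theta/\ell$, both assertions follow from (\ref{dich}).

(3) By (\ref{expand}), $|N(U)\cap X|\ge u_Y-O(\eps q)$. Proposition 3.1(2) then gives $|N(U)\cap Y|=O(\theta q)$. As $w$ is full on $Y$, the set $U\setminus N(U)$ contains all but $O(\theta q)$ vertices of $Y$. Apply Proposition 3.1(3), noting that $B[Y]=0$. \qed

\section{Arithmetic structure of null vectors}

We say that $v$ is {\it structured at $i$} if $\rho(v;i,\Gamma(i))\ge\exp(-\ell^2)$. We need an inverse Littlewood--Offord lemma of container type. Such lemmas were developed over finite fields by Campos, Mattos, Morris and Morrison \cite{CMMM}. The gain from the growth of sumsets goes back to Hal\'asz's method, as used in \cite{KKS}.

\St{Lemma 4.1}
Let $|J|\le n$, and let $L,\kappa$ be positive integers. There is a list of at most $\exp((L\kappa\ell)^{O(1)})$ pairs $(F,\mathcal C)$, with $F\subset J$, $|F|\le16L\kappa^2$ and $\mathcal C\subset\{0,\pm1\}^F$, having the following property. Suppose that $w\in\R^J$ and
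\[
\rho:=\sup_z\P\Big(\sum_j\omega_jw_j=z\Big)\ge\exp(-L),
\]
where the $\omega_j$ are independent and uniform on $\{0,1\}$. Then for some pair in the list, $|\mathcal C|\le1+2/(\kappa\rho)$, and each $w_j$ with $j\notin F$ equals $\eta\cdot w_F$ for some $\eta\in\mathcal C$.

\Pf
Let $\mu_F\in l^2(\R)$ be the probability mass function of $\sum_{j\in F}\omega_jw_j$, and let $\mu^z$ denote the translate of $\mu$ by $z$. For $j\notin F$,
\[
\|\mu_{F\cup\{j\}}\|^2=\|\mu_F\|^2-\tfrac14\|\mu_F-\mu_F^{w_j}\|^2 .
\]
Starting from the empty set, add indices $j$ with $\|\mu_F-\mu_F^{w_j}\|>\|\mu_F\|/\kappa$ as long as possible. Since always $\|\mu_F\|\ge\rho$, this stops at a set $F_1$ of size at most $8L\kappa^2$. Start again inside $J\setminus F_1$ to obtain $F_2$, and put $F=F_1\cup F_2$. We have $\rho\le\|\mu_{F_1}*\mu_{F_2}\|_\infty\le\|\mu_{F_1}\|\|\mu_{F_2}\|$. So one of these two functions, say $\mu$, has $\|\mu\|^2\ge\rho$.

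Put $Q_t=\{z:\|\mu-\mu^z\|\le t\|\mu\|\}$. Every $w_j$ with $j\notin F$ lies in $Q_{1/\kappa}$. If $z\in Q_1$, then $\langle\mu,\mu^z\rangle\ge\rho/2$, and in particular $z=\eta\cdot w_F$ for some $\eta\in\{0,\pm1\}^F$. Since $\sum_z\langle\mu,\mu^z\rangle=1$, we have $|Q_1|\le2/\rho$. The $\kappa$-fold sumset of $Q_{1/\kappa}$ lies in $Q_1$. Being a sumset in $\R$, it has at least $\kappa(|Q_{1/\kappa}|-1)+1$ elements. Let $\mathcal C$ contain the lexicographically first representation $\eta$ of each element of $Q_{1/\kappa}$. It has the required size.

Finally, $\mathcal C$ is determined by $F_1$, $F_2$, the choice of $\mu$, and the set of $\eta\in\{0,\pm1,\pm2\}^F$ with $\eta\cdot w_F=0$. This set is determined by at most $|F|$ elements which span it. The bound on the list follows. \qed

\medskip
For the rest of this section, fix a block and a set $I$ with $|I|\le2\ell^2$. A {\it near solution} is a vector $v\ne0$ such that $M(\lambda)v$ vanishes outside $I$ for some $\lambda$. By Corollary 3.4(2), we need only consider near solutions which are thin or full on each side, and full on at least one. There are $\exp(O(\ell\theta q))$ possibilities for their support $U$.

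Put $D'=\theta D$. Fix a partition of $S$ into $1/\theta$ ordered layers of size at most $4\theta q$, such that every vertex has $(1\pm2\eps)D'$ neighbours in every layer. A random partition has these properties by Chernoff's bound. Let $\Gamma_i$ be the set of neighbours of $i$ in the next layer; it is empty for the last layer. Write $\rho_i(v)=\rho(v;i,\Gamma_i)$. Each vertex lies in at most $(1+2\eps)D'$ of the sets $\Gamma_i$.

Let $R_U$ consist of the vertices $i\notin I$ such that $|\Gamma_i\cap U|\ge D'/2$ and $v$ is full on the side opposite to $i$. By counting edges, $R_U$ contains all but $O(\theta q)$ vertices opposite to a full side. Hence
\begin{equation}\label{rows}
|U|+1\le|R_U|+k_1\qquad\text{for an integer }k_1=O(\theta q).
\end{equation}

\St{Proposition 4.2}
Outside a negligible event, no near solution $v$ has $\rho_i(v)\ge\exp(-\ell^4)$ for $\ell^{-5}q$ or more vertices $i\in R_U$.

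\Pf
Put $L=\ell^4$ and $\kappa=\ell^{30}$. Let $T$ be the set of these vertices, and suppose $t=|T|\ge\ell^{-5}q$. Define the level $h_i=\lfloor-\log\rho_i(v)\rfloor$ for $i\in T$, and $h_i=L$ for $i\in R_U\setminus T$. Given $t$, there are at most $\binom{2q}{t}(L+1)^t\le\ell^{10t}$ choices for $T$ and the levels.

Go through $T$ in order of non-decreasing level. Call $i$ a leader if $\Gamma_i$ contains at least $\theta D'$ vertices not yet assigned, and in that case assign them all to $i$. Write $i(j)$ for the leader of $j$. The assignment is determined by $T$ and the levels, and there are at most $2q/(\theta D')$ leaders.

For each leader $i$, apply Lemma 4.1 to $(b_{ij}v_j)_{j\in\Gamma_i}$, obtaining $(F_i,\mathcal C_i)$. Altogether there are at most $\exp(\theta q)$ choices for these pairs, and $|\bigcup F_i|\le\theta q$. Erd\H os's bound gives $\exp(h_i)\ge\kappa$, so
\[
|\mathcal C_i|\le7\exp(h_i)/\kappa .
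\]

Let $J$ be the set of assigned vertices in $U\setminus\bigcup F_i$. For every $i\in T$ of level at most $h$, all but $\theta D'$ vertices of $\Gamma_i$ are assigned to leaders of level at most $h$. Counting edges, and then discarding the $O(\theta q)$ assigned vertices outside $J$, gives
\[
|\{j\in J:h_{i(j)}\le h\}|\ge|\{i\in T:h_i\le h\}|-O(\theta q).
\]
Taking $h=L$ shows that $|J|\ge t/2$. Summing over $0\le h<L$ gives
\begin{equation}\label{levels}
\sum_{j\in J}(L-h_{i(j)})\ge\sum_{i\in T}(L-h_i)-O(L\theta q).
\end{equation}

For each $j\in J$, specify the element of $\mathcal C_{i(j)}$ which expresses $v_j$ through the coordinates in $F_{i(j)}$. This confines $v$ to a subspace of dimension $|U|-|J|$. By (\ref{rows}), Lemma 2.2 applies to the rows $R_U$ with $\tau_i=\exp(-h_i)$ and $m=|J|-k_1$. After summing over the elements just specified, its bound is at most
\[
(n+1)\binom{2q}{m}\Big(\frac7\kappa\Big)^{|J|}\exp\Big(\sum_{j\in J}h_{i(j)}-Lm+\sum_{i\in T}(L-h_i)\Big).
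\]
By (\ref{levels}), the exponent is at most $O(L\theta q)=O(\ell^{-7}t)$. Also $\binom{2q}{m}\le\ell^{6|J|}$, because $m\ge t/4$. So the expression is at most $\ell^{-23|J|}\le\ell^{-11t}$. Summing over $U$, $T$, the levels and the pairs $(F_i,\mathcal C_i)$ leaves at most $\exp(-t)$. Since $q\ge D/2$, the sum over $t$ is negligible. \qed

\medskip
A double eigenvalue gives a weaker kind of structure, in which the structured vector changes from row to row. We now exclude this as well.

\St{Proposition 4.3}
Outside a negligible event, there is no two-dimensional space $\Pi\subset\R^S$ with all of the following properties.

(1) All non-zero vectors of $\Pi$ are near solutions.

(2) Some $v\in\Pi$ is full on both sides.

(3) For all but $5\theta q$ vertices $i\in X$, every $w\in\Pi$ with $w_i=0$ is structured at $i$.

\Pf
If some non-zero $w\in\Pi$ is thin on $X$, then it is full on $Y$ and structured at all but $6\theta q$ vertices of $X$. Proposition 4.2 excludes this. We may therefore assume that every non-zero $w\in\Pi$ is full on $X$.

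Complete $v$ to a basis $v,v'$, and let $U$ be the support of $v$. Put $V_i=(v_i,v_i')$ and $V_i\wedge V_j=v_iv_j'-v_i'v_j$. Each line through the origin contains $V_i$ for at most $\theta q$ indices $i\in X$. So $X$ splits into two parts of size at least $q/3$, such that non-zero vectors $V_i$ from different parts are never parallel. By (\ref{mix}), at least $\gamma q/10$ vertices of $Y$ have at least $\gamma D/10$ neighbours in each part.

Call $i\in X$ usable if $V_i\ne0$ and $i$ is not an exception in (3). At most $6\theta q$ vertices are not usable. Hence at least $\gamma q/20$ vertices $j\in Y$ have at least $\gamma D/20$ usable neighbours in each part. Random sampling gives a set $T$ of at most $2qD^{-1/2}$ usable vertices which contains a neighbour of every such $j$ in each part.

For $i\in T$, the vector $(V_i\wedge V_j)_j$ belongs to $\Pi$ and vanishes at $i$. Apply Lemma 4.1, with $L=\ell^2$ and $\kappa=1$. It gives a set $F_i$ of size at most $16\ell^2$ such that, for $j\in\Gamma(i)\setminus F_i$,
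\begin{equation}\label{wedge}
b_{ij}\,V_i\wedge V_j=\sum_{f\in F_i}\eta_{ijf}\,b_{if}\,V_i\wedge V_f,\qquad\eta_{ijf}\in\{0,\pm1\}.
\end{equation}
Put $T'=T\cup\bigcup F_i$, so that $|T'|\le\theta q$. Choose $s=\lceil\ell^{-4}q\rceil$ of the above vertices $j$ in $U\setminus T'$. For each of them choose neighbours $i,i'\in T$ in different parts. Substitute (\ref{wedge}) into the right side of the identity
\[
(V_i\wedge V_{i'})\,v_j=(V_i\wedge V_j)\,v_{i'}-(V_{i'}\wedge V_j)\,v_i .
\]
Since $V_i\wedge V_{i'}\ne0$, the resulting cubic equation determines $v_j$ from $(V_f)_{f\in T'}$. Thus $(v,v'_{T'})$ lies in a variety of dimension at most $|U|-s+|T'|$ and degree at most $3^s$. The number of possible varieties is $\exp(O(\ell^2s))$.

By Proposition 4.2, we may assume that $\rho_i(v)\le\exp(-\ell^4)$ for all but $\ell^{-5}q$ rows of $R_U$. Specify the exceptional rows, in $\exp(O(s))$ ways, and discard them. By (\ref{rows}), Lemma 2.2 applies with $m=\lceil s/2\rceil$. The total probability is at most $\exp(O(\ell^2s)-\ell^4s/2)$. \qed

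\section{Eigenvalue degeneracy for a single block}

In this section $H$ is a block. Write $M^{(i)}$ for $M$ without row and column $i$. If $M$ is symmetric, $Mv=0$ and $v_i\ne0$, then
\begin{equation}\label{minor}
\ker M^{(i)}=\{w\in\ker M:w_i=0\},
\end{equation}
because $v_i(Mw)_i=v^TMw=0$ for $w\in\ker M^{(i)}$. As in \cite{TV}, we combine this with the randomness of a single row.

\St{Lemma 5.1}
Let $\lambda$ and a real or complex subspace $K\subset\{w:w_i=0\}$ be random, but jointly independent of row $i$ of $B$. The probability that row $i$ of $M(\lambda)$ annihilates $K$, while some $w\in K$ is not structured at $i$, is at most $\exp(-\ell^2)$.

\Pf
Condition on $\lambda$ and $K$, select such a vector $w$, and use the definition of being structured. \qed

\St{Lemma 5.2}
Outside a negligible event, $\dim\ker M(\lambda)=1$ whenever this kernel contains a vector $v$ which is full on both sides.

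\Pf
For the background (\ref{schur}), the matrix $M(\lambda)^{(i)}$ is singular for at most $n$ values of $\lambda$. These values and the corresponding kernels are independent of row $i$. For a constant background there is only one kernel to consider. Apply Lemma 5.1 to all these kernels.

By (\ref{minor}), outside a negligible event, every $w\in\ker M(\lambda)$ with $w_i=0$ is structured at $i$, provided that $v_i\ne0$. A two-dimensional subspace of the kernel containing $v$ is then excluded by Proposition 4.3, with $I=\emptyset$. \qed

\medskip
The next proof is a form of decoupling, which Costello, Tao and Vu \cite{CTV} introduced into the study of symmetric random matrices. Here two singular matrices produce a plane to which Proposition 4.3 applies.

\St{Lemma 5.3}
For a constant background, the event that $M$ has a null vector which is full on both sides is negligible.

\Pf
For $a\in S$, let $\mathcal A_a$ be the event that $\ker M$ is spanned by one vector $v$, which is full on both sides and has $v_a\ne0$. By Lemma 5.2 it suffices to show that $\mathcal A_a$ is negligible.

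Let $I$ consist of $a$ and $\ell^2$ of its neighbours. Obtain $M'$ by resampling the edges from $a$ to these neighbours. By the Cauchy--Schwarz inequality, both $M$ and $M'$ satisfy $\mathcal A_a$ with probability at least $\P(\mathcal A_a)^2$. We show that this joint event is negligible.

Write $M'-M={\bf e}_a\delta^T+\delta{\bf e}_a^T$, where $\delta_a=0$. Except with probability $2^{-\ell^2}$, we have $\delta\ne0$. Then $(M'-M)v\ne0$, so the null vectors $v$ of $M$ and $v'$ of $M'$ span a plane $\Pi$. Its complexification is
\begin{equation}\label{plane}
\{w\in\C^S:Mw\in\operatorname{span}({\bf e}_a,\delta)\}.
\end{equation}
Indeed, this space contains $v$ and $v'$. Its dimension is at most two, because $M$ has corank one and ${\bf e}_a$ is not in its range.

Let $i\notin I$ satisfy $v_iv_i'\ne0$. By (\ref{minor}), the inverses $\Phi=(M^{(i)})^{-1}$ and $\Phi'=(M'^{(i)})^{-1}$ exist. The symmetric matrix $\Phi-\Phi'=\Phi(M'-M)^{(i)}\Phi'$ has rank two. Its quadratic form therefore factors as
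\[
x^T(\Phi-\Phi')x=(\alpha_1^Tx)(\alpha_2^Tx),
\]
with non-zero complex vectors $\alpha_1,\alpha_2\in\Phi\operatorname{span}({\bf e}_a,\delta)$. We choose these vectors as functions of the two minors, so they are independent of row $i$.

Let $x$ be the common $i$-th row of $M$ and $M'$, without its diagonal entry. Both matrices are singular, so $x^T\Phi x=M_{ii}=x^T\Phi'x$. Hence $x$ annihilates one of the $\alpha_b$. Extended by zero, this vector belongs to (\ref{plane}), so it is a multiple of $v_iv'-v_i'v$. By Lemma 5.1, outside a negligible event it is structured at $i$, for all such $i$. Then $\Pi$ has the three properties excluded by Proposition 4.3. \qed

\medskip
It remains to exclude null vectors which are thin on one side. This step depends on the exact equality $|X|=|Y|$.

\St{Lemma 5.4}
For a constant background, the event that $M$ has a non-zero null vector which is thin on one side is negligible.

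\Pf
By symmetry, consider a null vector $v$ which is thin on $X$. Let $P$ be the range of $\Sigma[Y]$, and let $s=\dim P$. By Corollary 3.4 we may assume that $v$ is full on $Y$ and that $s=O(\theta q)$. Put
\[
\mathcal U^+=\{z\in\R^X:M[Y,X]z\in P\},
\]
and let $\mathcal U$ consist of its vectors with at most $q/2$ non-zero coordinates. By (\ref{dich}), outside a negligible event, these have at most $\ell^4s\le q/4$ non-zero coordinates. So $\mathcal U$ is a subspace, and its support $X'$ has size $t\le\ell^4s$. By (\ref{dich}) with $k=0$, we may also assume that $M[Y,X']$ is injective.

We first prove that, outside a negligible event,
\begin{equation}\label{rankclaim}
\rank M[X'\cup Y]\ge2t .
\end{equation}
Put $r=\ell^{12}$. Starting from $X_1=X'$, remove a vertex $i$ from $X_1$ whenever $\ker M[(X_1\setminus\{i\})\cup Y]$ has rank at least $r$ on $\Gamma(i)$. When this stops, $K=\ker M[X_1\cup Y]$ has rank at most $r$ on $\Gamma(i)$ for every $i\in X_1$.

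Select vertices of $X_1$ one at a time, each having at least $\eps D$ neighbours not adjacent to those selected before, as long as possible. Let $N$ be the union of their neighbourhoods. The rank of $K$ on $N$ is at most $r|N|/(\eps D)\le\eps|N|$. Restriction to $Y$ is injective on $K$, so $\dim K\le q-(1-\eps)|N|$. Since $e(X_1,Y\setminus N)\le\eps D|X_1|$, inequality (\ref{expand}) gives
\[
\rank M[X_1\cup Y]\ge|X_1|+(1-\eps)|N|\ge(2+\gamma/3)|X_1| .
\]
This rank is also at least $s$. Hence it is at least $2|X_1|+\gamma s/7\ge2|X_1|+\ell^{-7}t/7$.

Now restore the removed vertices in reverse order. Each increases the rank by two, unless its row annihilates the preceding kernel, which has rank at least $r$ on its neighbourhood. Call such a step a failure. For a fixed set $X_1$ and a fixed sequence of further vertices, Odlyzko's bound shows that each step is a failure with conditional probability at most $2^{-r}$. For each $t\ge1$, the probability that some set and sequence of total size $t$ have more than $\ell^{-9}t$ failures is thus at most $(t+1)(2n)^t2^{-\ell^3t}$. The sum over $t$ is negligible. Since $2\ell^{-9}t\le\ell^{-7}t/7$, we obtain (\ref{rankclaim}).

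By (\ref{rankclaim}), the space $K'=\ker M[X'\cup Y]$ has dimension at most $q-t=|X\setminus X'|$. It contains $v$, because $v_X\in\mathcal U$. So the map $w\mapsto(Mw)_{X\setminus X'}$ on $K'$ is not injective, and hence is not onto $\R^{X\setminus X'}$. Let $z'\ne0$ be orthogonal to its image.

By symmetry, $M[X'\cup Y,X\setminus X']z'$ is orthogonal to $K'$, so it lies in the range of $M[X'\cup Y]$. Thus $z'$ extends to a vector $z$ for which $Mz$ vanishes on $X'\cup Y$. Then $z_X\in\mathcal U^+\setminus\mathcal U$. It follows that $z'$ has at least $q/2-t\ge q/4$ non-zero coordinates.

For $i\in X$, let $K_i$ be the span of those $w\in\ker M^{(i)}$ which have at most $q/2$ non-zero coordinates in $X$. This space is independent of row $i$. Each such $w$ has $w_X\in\mathcal U$, so it belongs to $K'$ when $i\notin X'$. If $z_i'\ne0$, then
\[
0=z'\cdot(Mw)_{X\setminus X'}=z_i'(Mw)_i
\]
shows that row $i$ annihilates $K_i$. Also $v\in K_i$. By Lemma 5.1, outside a negligible event, $v$ is structured at $q/4$ or more vertices of $X$. Proposition 4.2 excludes this. \qed

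\St{Theorem 5.5}
Let $H$ be a block, and let $(C_{ab})$ be any fixed real symmetric matrix as in Definition 2.1. Outside a negligible event, every real $\lambda$ satisfies
\[
\dim\ker\begin{pmatrix}C_{11}+B-\lambda&C_{12}\\ C_{21}&C_{22}-\lambda\end{pmatrix}\le\max\{1,\dim\ker(C_{22}-\lambda)\}.
\]

\Pf
By Corollary 3.4(2) and Lemmas 5.3 and 5.4,
\begin{equation}\label{nonsing}
\text{for each constant background, the event $\det(\Sigma+B)=0$ is negligible.}
\end{equation}

For $\lambda\notin\operatorname{spec}C_{22}$, the kernel in the statement is isomorphic to $\ker M(\lambda)$, with the background (\ref{schur}). Suppose that its dimension is at least two. By Lemma 5.2 and Corollary 3.4, it contains a non-zero vector which is thin on one side, and so $\Sigma(\lambda)[X]$ or $\Sigma(\lambda)[Y]$ is singular. This happens for at most $2n$ values of $\lambda$, which are not random. They are excluded by (\ref{nonsing}).

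For each $\lambda\in\operatorname{spec}C_{22}$, define a constant background $\Sigma$ by using the Moore--Penrose inverse $(C_{22}-\lambda)^+$ in (\ref{schur}). By (\ref{nonsing}), we may assume that $\Sigma+B$ is invertible. Let $(v,z)$ be a null vector with $z\perp\ker(C_{22}-\lambda)$. Then $z=-(C_{22}-\lambda)^+C_{21}v$ and $(\Sigma+B)v=0$, so $(v,z)=0$. Orthogonal projection of $z$ therefore embeds the kernel into $\ker(C_{22}-\lambda)$. \qed

\section{Eigenvalue degeneracy on regular graphs}

We return to (\ref{model}) and (\ref{hyp}), with $C=C_0+30$ and $\ell=\lceil(pd)^{1/C}\rceil$. The additional hypothesis of the second assertion is
\begin{equation}\label{nonbip}
\text{the least adjacency eigenvalue of $G$ is at least }-(1-1/\log n)d .
\end{equation}
Call $\lambda$ {\it admissible} if $\lambda\notin\{a_1,\dots,a_n\}$ or if (\ref{nonbip}) holds.

\subsection{Reduction to two-point distributions}

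By (\ref{hyp}), every atom of $\xi$ has mass at most $1-p/\ell$. The following lemma is where we use that $\lambda$ differs from the diagonal entries.

\St{Lemma 6.1}
Outside a negligible event, $\rank(A-\lambda)[Z]\ge\ell^{-4}|Z|$ for all $Z\subset[n]$ and all $\lambda\notin\{a_1,\dots,a_n\}$.

\Pf
Let $z=|Z|\ge1$, and suppose that the rank is $k<\ell^{-4}z$. Choose $I\subset Z$ of size $k$ with $(A-\lambda)[I]$ invertible, and choose $i\in Z\setminus I$. Then $\lambda$ is an eigenvalue of $A[I\cup\{i\}]$. Given the rows in $I\cup\{i\}$ and one of these eigenvalues, all entries within $Z'=Z\setminus(I\cup\{i\})$ are determined.

If $Z'$ spans at least $\ell^3z/p$ edges of $G$, this has probability at most $z\exp(-\ell^2z)$. If it spans fewer, then at most $3\ell^3z$ of them carry non-zero entries, except with probability $\exp(-\ell^3z)$. Tur\'an's theorem then gives a diagonal principal submatrix of $(A-\lambda)[Z']$ of order at least $z/(30\ell^3)>k$. It is invertible, which is a contradiction. There are at most $z(2n)^z$ choices for $(Z,I,i)$, so the total probability is negligible. \qed

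\medskip
We next use a Bernoulli decomposition, as in \cite{AGKW}. Let $\varphi$ be the quantile function of $\xi$, and let $t$ be uniform on $(0,1/2)$. Put $b=\varphi(t+1/2)-\varphi(t)$. If $\omega$ is an independent uniform element of $\{0,1\}$, then $\varphi(t)+b\omega$ has the law of $\xi$. Moreover
\[
\pi:=\P(b\ne0)=\min\Big\{1,\ 2\big(1-\sup_x\P(\xi=x)\big)\Big\}\ge p/\ell .
\]
Represent every $\xi_{ij}$ in this way, and reveal all the $t_{ij}$. Let $G_0$ be the graph of edges with $b_{ij}\ne0$, let $\mathsf A$ be its adjacency matrix, and put $D=\pi d$. From now on, $g_U$ and $e(\cdot,\cdot)$ refer to $G_0$.

We need the matrix Bernstein inequality \cite{Tr}. Let $Z_j$ be independent centred $n\times n$ matrices with $\|Z_j\|\le\beta$, and suppose that $\sum\mathbb EZ_jZ_j^T$ and $\sum\mathbb EZ_j^TZ_j$ have norm at most $\nu$. Then
\begin{equation}\label{bern}
\P\Big(\Big\|\sum Z_j\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\nu+2\beta x/3}\Big).
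\end{equation}
By Chernoff's bound and (\ref{bern}), outside a negligible event, all degrees of $G_0$ are $(1\pm\eps/10)D$ and $\|\mathsf A-\mathbb E\mathsf A\|\le\ell^2D^{1/2}$. We assume these properties. Under (\ref{nonbip}), they imply that the least eigenvalue of $\mathsf A$ is at least $-(1-1/(2\ell))D$.

\subsection{A reservoir of blocks}

Call $U\subset[n]$ {\it almost closed} if $e(U,[n]\setminus U)\le D|U|/\ell$. Put $\sigma=\eps/10$ and $D_1=\sigma D/256$, and note that $D_1\ge\ell^{C_0}$.

\St{Lemma 6.2}
The graph $G_0$ has a subgraph $H$, with vertex set $Q$, satisfying the following.

(1) $H$ is a disjoint union of blocks of degree $D_1$. Their degrees are $(1\pm\eps/2)D_1$, and their second singular values are at most $(1-2\gamma)D_1$.

(2) Every vertex has at most $2\sigma D$ neighbours in $Q$, in the graph $G_0$.

(3) Every almost closed set $U$ satisfies
\begin{equation}\label{see}
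\sum_{xy\in H}g_U(x)g_U(y)\ge c\,\sigma^2D^3|U| .
\end{equation}

\Pf
We first extract expanders by an extremal choice, in the manner of Koml\'os and Szemer\'edi \cite{KS}. Suppose that some non-empty set $U$ spans at least $D|U|/4$ edges. Take a bipartite subgraph with at least half of these edges. Within it, choose a subgraph $\widehat H$, with $\widehat e$ edges and $\widehat n$ vertices, which maximizes $\widehat e/(\widehat n(\ell+\log\widehat n))$. Then $\bar d=\widehat e/\widehat n\ge D/16$.

Comparison with the graph obtained by deleting one vertex shows that $\widehat H$ has minimum degree at least $\bar d$. A set of $u\le\widehat n/2$ vertices spans at most $\bar du(1-(\log2)/(2\ell))$ edges, and its complement spans at most $\bar d(\widehat n-u)$. So at least $cDu/\ell$ edges of $\widehat H$ leave it. Cheeger's inequality shows that the normalized adjacency matrix of $\widehat H$ has second eigenvalue at most $1-c\ell^{-2}$.

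Delete the vertices of $\widehat H$ and repeat as long as possible. Let $\widehat Q$ be the set of deleted vertices, and let $d_i$ be the degree of $i\in\widehat Q$ in its expander.

We now equalize the degrees by sampling. Keep each $i\in\widehat Q$ independently with probability $\sigma d_i/D$. Keep each expander edge $ij$ between retained vertices independently with probability $\Lambda_{ij}=D^2/(256d_id_j)$, and put $\Lambda_{ij}=0$ for all other pairs. Every retained vertex has expected degree exactly $D_1$. With high probability, (2) holds and all degrees are $(1\pm D^{-1/4})D_1$.

Let $\mathsf S$ be the diagonal indicator matrix of the retained vertices, and let $\mathsf T=\mathbb E\mathsf S$. Let $\mathsf H$ be the adjacency matrix of the sampled graph. By (\ref{bern}), with high probability,
\begin{equation}\label{sample}
\begin{gathered}
\|\mathsf H-\mathsf S\Lambda\mathsf S\|\le\ell^2D^{1/2},\\
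\|\Lambda(\mathsf S-\mathsf T)\Lambda\|\le\ell^2D^{3/2},\qquad\|\mathsf A(\mathsf S-\mathsf T)\Lambda\|\le\ell^2D^{3/2}.
\end{gathered}
\end{equation}
For the last two sums, the parameters in (\ref{bern}) are $\beta=O(D)$ and $\nu=O(D^3)$.

Within each expander, $\mathsf H^2$ differs from $\mathsf S\Lambda\mathsf T\Lambda\mathsf S$ by $O(\ell^2D^{3/2})$ in norm. The latter has the same spectrum as $\mathsf T^{1/2}\Lambda\mathsf S\Lambda\mathsf T^{1/2}$, which is equally close to $(\mathsf T^{1/2}\Lambda\mathsf T^{1/2})^2$. But $\mathsf T^{1/2}\Lambda\mathsf T^{1/2}$ is $D_1$ times the normalized adjacency matrix of the expander. Comparing third largest eigenvalues shows that each sampled biadjacency matrix has second singular value at most $(1-2\gamma)D_1$.

By (\ref{sample}) we also have $\|\mathsf{AHA}-\mathsf A\mathsf T\Lambda\mathsf T\mathsf A\|=O(\ell^2D^{5/2})$. The matrix $\mathsf T\Lambda\mathsf T$ equals $\sigma^2/256$ on every expander edge. An almost closed set $U$ spans at least $0.49D|U|$ edges, while $U\setminus\widehat Q$ spans at most $D|U|/4$. So $|U\cap\widehat Q|\ge|U|/5$, and at least $D|U|/160$ expander edges meet $U$. All but $O(D|U|/\ell)$ of them have $g_U\ge D/2$ at both ends. Evaluating the two quadratic forms at ${\bf 1}_U$ gives (\ref{see}).

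Finally, the two sides of each sampled graph differ in size by a fraction $O(D^{-1/4})$. Delete a uniformly random surplus from the larger side. With high probability, every vertex has $O(D^{3/4})$ deleted neighbours in $G_0$. Deleting vertices does not increase singular values, so (1) holds. If every vertex has at most $s$ neighbours of $G_0$ in a set $Q'$, then
\begin{equation}\label{loss}
\sum_{xy\in H,\ x\in Q'}g_U(x)g_U(y)\le4sD_1D|U| .
\end{equation}
Hence (\ref{see}) survives the deletion. \qed

\medskip
Fix $H$ and $Q$, and put $W_0=[n]\setminus Q$. The subgraph of $G_0$ induced on $W_0$ is almost regular of degree $D$.

\St{Lemma 6.3}
Outside a negligible event, the following holds for every admissible $\lambda$ and every non-zero subspace $K\subset\ker(A[W_0]-\lambda)$. The support $U$ of $K$ is almost closed, and $\dim K\le D^{-1/3}|U|$.

\Pf
Apply Proposition 3.1 on $W_0$, with $P=0$, to a generic vector of $K$. Put $u=|U|$, $N=N(U)\subset W_0$ and $Z=U\setminus N$. Then $|N|\le(1+6\eps)u$, and (\ref{small}) gives $e(U,N)\ge(1-2\eps)Du$. Hence
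\begin{equation}\label{closed}
e(U,[n]\setminus N)+e(N,[n]\setminus U)=O(\eps Du),\qquad|N\setminus U|\le|Z|+6\eps u .
\end{equation}
If $\lambda\notin\{a_1,\dots,a_n\}$, then Proposition 3.1(3) and Lemma 6.1 give $|Z|\le8\eps\ell^4u$.

If (\ref{nonbip}) holds, put $f={\bf 1}_U-{\bf 1}_N$. By (\ref{closed}), both $e(U,U)$ and $e(N,N)$ are at most $D|U\cap N|+O(\eps Du)$. Therefore
\[
f^T\mathsf Af\le-2D|Z|+O(\eps Du),\qquad\|f\|^2\le2|Z|+6\eps u .
\]
The lower bound on the least eigenvalue of $\mathsf A$ gives $|Z|=O(\eps\ell u)$. In both cases, (\ref{closed}) shows that $U$ is almost closed.

For each $i\in W_0$, apply Odlyzko's bound to the eigenspaces of $A[W_0\setminus\{i\}]$, and use (\ref{minor}). Outside a negligible event, every eigenspace of $A[W_0]$ has rank at most $\ell^2$ on $\Gamma(i)$, for every $i$ in its support.

At least half of the vertices of $U$ have $g_U\ge D/2$. By random sampling, these are covered by the neighbourhoods of at most $2uD^{-1/2}$ vertices of $U$. The vectors of $K$ vanishing on them form a subspace of codimension at most $2\ell^2uD^{-1/2}$, whose support has size at most $u/2$. Repeating the argument for this subspace, we obtain $\dim K\le4\ell^2uD^{-1/2}\le D^{-1/3}u$. \qed

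\subsection{The degeneracy probability}

\St{Theorem 6.4}
There are absolute constants $C$ and $n_0$ with the following property. Let $G$ be any simple $d$-regular graph on $n\ge n_0$ vertices, let $A$ be given by (\ref{model}), and assume (\ref{hyp}). Then, with probability at least $1-\exp(-(pd)^{1/C})$:

(1) Every multiple eigenvalue of $A$ belongs to $\{a_1,\dots,a_n\}$. In particular, if the diagonal is zero, all non-zero eigenvalues are simple.

(2) If $G$ also satisfies (\ref{nonbip}), then $A$ has $n$ distinct eigenvalues.

\Pf
It suffices to show that the existence of an admissible multiple eigenvalue is negligible. Condition on $A[W_0]$, and assume the conclusion of Lemma 6.3.

Adjoin the blocks of $H$ to $W_0$ one at a time. At each step apply Theorem 5.5, conditionally on all edge variables other than those of that block. Outside a negligible event, all eigenvalues of $A$ outside $\operatorname{spec}A[W_0]$ are simple.

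There remain at most $n$ values. Fix an admissible $\lambda\in\operatorname{spec}A[W_0]$. We use a separate exposure to show that the event that $\lambda$ is a multiple eigenvalue of $A$ is negligible.

Start with $W=W_0$, and write $K=\ker(A[W]-\lambda)$. Draw $\lceil\eps^2|Q|\rceil$ edges of $H$, independently and uniformly. A vertex is {\it touched} once an edge containing it has been drawn. When we draw an edge $xy$ whose ends were both untouched, we reveal $A_{xy}$ and the entries between $\{x,y\}$ and $W$. If adding $x$ and $y$ to $W$ replaces $K$ by a proper subspace of $K$, we add them. In all other cases $W$ is unchanged. Thus $K$ is always a subspace of $\ker(A[W_0]-\lambda)$.

Say that the process is {\it spread} as long as every vertex has at most $\eps D_1/4$ touched neighbours in $G_0$. By Lemma 6.2(2), the expected number of drawn edges meeting a given neighbourhood is $O(\eps^2D_1)$. By Chernoff's bound, the process stays spread outside a negligible event.

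Suppose that the process is spread and $K\ne0$, and let $U$ be the support of $K$. Call an edge of $H$ useful if both ends are untouched and have a $G_0$-neighbour in $U$. By Lemma 6.3, (\ref{see}) and (\ref{loss}), there are at least $c\sigma^2D|U|$ useful edges. As $H$ has at most $D_1|Q|$ edges, the next edge is useful with probability at least
\begin{equation}\label{rate}
c\sigma|U|/|Q|\ge c\sigma D^{1/3}\dim K/|Q| .
\end{equation}

We claim that a useful edge $xy$ is added with probability at least $1/8$. The rows $x$ and $y$ define linear forms $\phi_x,\phi_y$ on $K$. They are both non-zero with probability at least $1/4$. Suppose that they are, and let $(z,s,t)$ be a null vector on $W\cup\{x,y\}$. The rows in $W$ imply $s\phi_x+t\phi_y=0$.

If the forms are linearly independent, this forces $s=t=0$. Otherwise, any null vector with $(s,t)\ne0$ can be scaled so that $(s,t)=(s_0,t_0)$ and $z\in z_0+K$. Here $s_0t_0\ne0$, and $(z_0,s_0,t_0)$ does not depend on $A_{xy}$. The quadratic form of $A-\lambda$ is constant on $(z_0+K,s_0,t_0)$, and it must vanish there. It is an affine function of $A_{xy}$ with slope $2s_0t_0$, so it vanishes with probability at most $1/2$. When all null vectors have $s=t=0$, the new kernel is $K\cap\ker\phi_x\cap\ker\phi_y$. This proves the claim.

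Consider the quantity which equals $\dim K$ while the process is spread, and zero afterwards. By (\ref{rate}) and the claim, each draw multiplies its expectation by at most $1-D^{1/4}/|Q|$. Its final expectation is at most $n\exp(-\eps^2D^{1/4})$. So, outside a negligible event, the process ends spread and with $K=0$.

Remove from $H$ the vertices added to $W$ and the revealed edges. Each block has lost the same number of vertices from both sides. Its degrees have decreased by at most $\eps D_1/4$. The revealed edges between remaining vertices form a matching, so the second singular value has increased by at most one. What remains is therefore a disjoint union of blocks covering $[n]\setminus W$. Conditionally on the process, their edge variables are still independent and uniform.

Adjoin these blocks to $W$ one at a time. By Theorem 5.5, outside a negligible event, $\lambda$ has multiplicity at most one in $A$. A union bound over $\lambda$ completes the proof, since a negligible probability is at most $\exp(-\ell)$ for large $n$. \qed

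\St{Example 6.5}
On the torus $(\mathbb Z/L\mathbb Z)^k$, join two distinct points if their distance in the maximum norm is at most $w$, where $2w+1\le L$. Then $d=(2w+1)^k-1$. The adjacency eigenvalues have the form $f(t_1)\cdots f(t_k)-1$, where
\[
f(t)=\frac{\sin((2w+1)t/2)}{\sin(t/2)},\qquad-\frac{2w+1}2\le f(t)\le2w+1 .
\]
They are at least $-(d+3)/2$, so (\ref{nonbip}) holds when $d$ and $n$ are large. Thus symmetric band matrices with independent uniform signs have simple spectrum with high probability whenever $d\ge(\log n)^C$. An independent random diagonal is allowed, by conditioning on it.

\St{Example 6.6}
The following variant of a construction of Goel, Kapralov and Khanna \cite{GKK} shows that the origin must be excluded in Theorem 6.4(1). A chain consists of $k$ copies of $K_{d,d}$, with an edge $x_jy_j$ removed from the $j$-th copy. Take $d$ disjoint chains and two further vertices $s,t$. In each chain add the links $sy_1,\ x_1y_2,\ \dots,\ x_{k-1}y_k,\ x_kt$. The graph is connected, bipartite and $d$-regular, with $n=2kd^2+2$.

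Let the diagonal be zero, let $\P(\xi=0)=1/2$, and take $k=\lceil2\log_2d\rceil$. With probability at least $1-1/d$, every chain has a link of weight zero. Cutting each chain at such a link splits $A$ into two bipartite parts, each having sides whose sizes differ by one. Hence zero is a multiple eigenvalue. Here $d$ is of order $\sqrt{n/\log n}$, and (\ref{hyp}) holds for large $n$.

\section{Discussion}

For symmetric matrices on regular patterns satisfying (\ref{hyp}), with zero diagonal, we have shown that degeneracy is with high probability confined to the origin, wherever the atoms of the distribution lie. Applied to a bipartite graph, the theorem also says that a non-symmetric matrix with such entries on a regular pattern has distinct non-zero singular values with high probability.

Some growth of the degree is necessary. In a disjoint union of signed cliques with $1\le d\le c\sqrt{\log n}$, two components must coincide. We have not tried to optimize $C$, and the value given by the proof is large. The method is algebraic and gives no lower bound on the eigenvalue gaps. It does not determine the multiplicity at the origin when (\ref{nonbip}) fails, and it does not treat algebraic multiplicities of non-symmetric matrices.

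\end{document}
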